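# Approximating the Semidefinite Cone with Smaller Cones: Sharp Block Counts and a Barrier Parameter Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simple conic constraints are needed to approximate the cone of $n\times n$ positive semidefinite matrices to accuracy $\varepsilon$ when auxiliary variables are free. For semidefinite blocks of any order $4\le \ell<n$, we prove that the answer is $\varepsilon^{-(n-\ell)/2+o(1)}$. This rate is attained by testing the matrix on a net of $\ell$-dimensional subspaces, so auxiliary variables do not improve the exponent. We then allow the blocks to be arbitrary convex cones of arbitrary dimension. For every $n\ge3$ and $\vartheta<n$, a formulation whose blocks have barrier parameter at most $\vartheta$ needs $\varepsilon^{-\Omega(1)}$ blocks, and the exponent is at least $n/2-O(\vartheta)$. The threshold $\vartheta=n$ and the leading term $n/2$ are both optimal. These results give polynomial rates for the theorems of Fawzi, Averkov and Saunderson on semidefinite and hyperbolic blocks, which rule out exact formulations only.

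## 1 Introduction

Given a semidefinite constraint that is too large to handle directly, a standard remedy is to replace it with many small conic constraints. The most general replacement is a set

$$
\mathcal Q=\{X\in\mathcal S^n:\ \exists\, w \text{ such that } L_0(X,w)=0,\ \ L_i(X,w)\in\mathcal K_i\ \ \forall\, i\in[r]\}. \tag{1}
$$

Here the maps $L_i$ are affine and $w$ has any finite length. The *blocks* $\mathcal K_i$ are finite-dimensional, closed, pointed convex cones with nonempty interior. We call (1) an *$\varepsilon$-approximation* of $\mathcal S^n_+$ if

$$
\mathcal S^n_+\ \subseteq\ \mathcal Q\ \subseteq\ \{X:\ X+\varepsilon\operatorname{tr}(X)\,I_n\succeq0\}. \tag{2}
$$

Let $N_\ell(n,\varepsilon)$ be the least $r$ for which this is possible with every block equal to $\mathcal S^\ell_+$.

Bertsimas, de Próspero Iglesias and Johnson (2025) use several such replacements in their relaxations of sparse multiple kernel learning. They impose $2\times2$ or $3\times3$ principal submatrix constraints, add second order cone cuts along random directions, and introduce auxiliary variables when the kernels commute. They observe that more random cuts give a stronger approximation. In their experiments, however, the small-block bounds often remain far below the full semidefinite bound.

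This raises the question of whether larger blocks, better auxiliary variables or different cones could converge much faster. For $n=2$ they can: $O(\log(1/\varepsilon))$ linear inequalities suffice (Ben-Tal and Nemirovski, 2001).

### 1.1 Contribution and Structure

We prove two results for fixed $n$ as $\varepsilon\to0$. The first, Theorem 1, determines the exponent for every block order from four onward:

$$
N_\ell(n,\varepsilon)=\varepsilon^{-(n-\ell)/2+o(1)}\qquad\text{for all }4\le\ell<n .
$$

Each unit of block order is therefore worth a factor of $\varepsilon^{-1/2}$. Even blocks of order $n-1$ are needed in polynomial number.

The second, Theorem 2, places no restriction on the type or dimension of the blocks. Let $2\le\ell<n$ and fix $\vartheta<\ell+1$. If every block has a self-concordant barrier with parameter at most $\vartheta$, then

$$
r\ \ge\ \varepsilon^{-\gamma+o(1)},\qquad \gamma=\max\Big\{\frac{n-\ell}{2\ell},\ \frac{n-3\ell+2}{2}\Big\}.
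$$

Thus, for $n\ge3$, no library of cones with barrier parameters bounded by a constant smaller than $n$ admits an analogue of the Ben-Tal–Nemirovski construction.

Section 2 reviews earlier work. Section 3 reduces both theorems to a question about points and hyperplanes and states the inequality on which both rest. Section 4 treats semidefinite blocks and Section 5 treats general cones. All proofs are in the appendices.

**Notation:** We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathcal S^n_+$ for the positive semidefinite ones, and $[r]=\{1,\dots,r\}$. The dual cone of $\mathcal K$ is $\mathcal K^*$. Bars denote the Euclidean norm of a vector or the Lebesgue measure of a set. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$, $\vartheta$ and a fixed small $\eta>0$. In exponents written $O(\eta)$, the constant depends only on $n$. We always take $\varepsilon$ sufficiently small in terms of these parameters.

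## 2 Literature Review

We first describe the closest results and then the methods that we borrow.

### 2.1 Exact and Approximate Lifts

Fawzi (2019) proved that $\mathcal S^3_+$ has no exact formulation with second order cones. Averkov (2019) proved that $\mathcal S^n_+$ has none with semidefinite blocks of order below $n$. Saunderson (2020) extended this to cones without long chains of faces, including hyperbolicity cones of degree below $n$. These arguments use the exact zeros of a slack matrix. Such statements do not by themselves give a useful rate: $\mathcal S^2_+$ has no exact linear formulation, yet it has approximations of logarithmic size.

Lower bounds for approximations have concentrated on growing dimension. Braun et al. (2015) showed that some spectrahedra have no small polyhedral approximation. Fawzi (2021) proved a bound of $\exp(c\sqrt n)$ for polyhedral approximations of $\mathcal S^n_+$. The closest work to ours is Song and Parrilo (2023), who study $N_\ell(n,\varepsilon)$ itself and prove a bound of $\exp(c\min\{\sqrt n,n/\ell\})$ when $\varepsilon$ is of order $1/n$. Their bound stays bounded as $\varepsilon\to0$ with $n$ fixed, and it is a constant when $\ell$ is proportional to $n$. Blekherman et al. (2022) analyze the particular relaxation given by principal submatrices.

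In fixed dimension, auxiliary variables often save a power. For example, Kwan, Sauermann and Zhao (2022) obtain a square-root saving for random polytopes. Theorem 1 excludes any power saving for blocks of order at least four.

### 2.2 Techniques

We start from the factorization theorem of Yannakakis (1991), in the conic form of Gouveia, Parrilo and Thomas (2013). Proposition 2 is a corruption bound in the sense of Razborov (1992). Its proof uses smoothing by the Radon transform, as in the high–low method (Guth, Solomon and Wang, 2019; Cohen, Pohoata and Zakharov, 2024). What we add is a stopping argument that exploits the full order of smoothing in every dimension.

Section 4 uses cuttings of hyperplane arrangements (Chazelle and Friedman, 1990; Matoušek, 1991), applied recursively as in Chazelle (1993). Section 5 replaces the chains of faces of Averkov and Saunderson with approximate triangular patterns. It also uses the random clustering of Miller, Peng and Xu (2013).

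## 3 A Rectangle Inequality for Points and Hyperplanes

In this section, we turn an approximation into a decomposition of one explicit function, and we bound what a single rectangle can contribute to it. The proofs are deferred to Appendix A.

### 3.1 The Slack Function

Fix $n\ge3$ and put

$$
m=n-2,\qquad J=\big\lceil\tfrac12\log_2(1/\varepsilon)\big\rceil,\qquad \delta=6m\,2^{-J}\asymp\sqrt\varepsilon,\qquad \Omega=[0,1)^m\times[-n,n).
$$

We view $p=(x,s)\in\Omega$ as a point, or *row*, and $q=(\theta,c)\in\Omega$ as a hyperplane, or *column*. Their vertical distance is

$$
d(p,q)=s-c-\langle x,\theta\rangle .
$$

Partition $\Omega$ into *grid cubes* of side $2^{-J}$. A *step function* is constant on each grid cube. A *rectangle* is a product $A\times B$ of measurable subsets of $\Omega$.

**Proposition 1.** *Given an $\varepsilon$-approximation with blocks $\mathcal K_1,\dots,\mathcal K_r$, let $\mathcal K_0=\mathbb R_+$. There are step functions $a_i:\Omega\to\mathcal K_i$ and $b_i:\Omega\to\mathcal K_i^*$ such that $F_i(p,q)=\langle a_i(p),b_i(q)\rangle$ and $S=\sum_{i=0}^rF_i$ satisfy*

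$$
\tfrac12d^2\ \le\ S\ \lesssim\ d^2+\delta^2 .
$$

For a nonnegative function $F$ on $\Omega\times\Omega$, define

$$
\mu_t(F)=\frac1t\iint_{|d(p,q)|\le t}F(p,q)\,dp\,dq .
$$

For a set, $\mu_t$ is applied to its indicator. Proposition 1 gives, for $\delta\le t\le1$,

$$
\mu_t(S)\gtrsim t^2,\qquad \mu_\delta(S)\lesssim\delta^2,\qquad \iint S\lesssim1,\qquad S\lesssim t^2\ \text{ on }\{|d|\le t\}. \tag{3}
$$

### 3.2 Comparing Two Distances

By (3), the blocks together weigh pairs at distance $t$ much more heavily than pairs at distance $\delta$. A single rectangle can do very little of this work.

**Proposition 2.** *Let $K\ge1$ and $t=K\delta$. Every rectangle satisfies*

$$
\mu_t(A\times B)\ \lesssim\ J\,\mu_\delta(A\times B)+JK^m\delta^{m/2}\sqrt{|A||B|}. \tag{4}
$$

*Moreover, if $F(p,q)=a(p)b(q)$ for nonnegative step functions $a,b$, and $F\lesssim t^2$ on $\{|d|\le t\}$, then*

$$
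\mu_t(F)\ \lesssim\ J\,\mu_\delta(F)+JK^m\delta^{m/2}\,t\,\Big(\iint F\Big)^{1/2}. \tag{5}
$$

Fourier analysis shows that the distribution of $d$ on a rectangle is smooth to order $m/2$. This alone does not give (4), because a smooth density may vanish quadratically at zero. We use the further fact that the distribution is locally a convolution of two nonnegative functions. If both are close to polynomials, their convolution cannot be small.

From now on we take $K=\delta^{-\eta}$ and $t=K\delta$. In particular, $K$ exceeds every fixed power of $J$.

## 4 Semidefinite Blocks

In this section, we give a simple approximation and show that its exponent is optimal. The proofs are deferred to Appendix B.

### 4.1 An Approximation without Auxiliary Variables

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Proposition 3.** *Let $1\le\ell<n$, and let $\mathcal L$ be a $\sqrt{\varepsilon/(1+n\varepsilon)}$-net of the unit sphere of $\operatorname{span}(e_\ell,\dots,e_n)$. Requiring $X$ to be positive semidefinite on $\operatorname{span}(e_1,\dots,e_{\ell-1},e)$ for each $e\in\mathcal L$ gives an $\varepsilon$-approximation. Hence $N_\ell(n,\varepsilon)\lesssim\varepsilon^{-(n-\ell)/2}$.*

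Uniformly random vectors form such a net with high probability, at the cost of a factor $O(\log(1/\varepsilon))$. For $\ell=2$, this is the family of randomized cuts of Bertsimas et al. (2025).

### 4.2 A Matching Lower Bound

A semidefinite block contributes functions $\langle u(p),v(q)\rangle^2$ with $u,v\in\mathbb R^\ell$. The next result replaces most of such a function by *nonnegative products*, that is, functions $a(p)b(q)$ with $a,b\ge0$.

**Proposition 4.** *There is $C_1=C_1(n)\ge 1$ with the following property. Let $2\le\ell\le n$, let $\rho\ge2$ be an integer, and let $A,B$ be unions of grid cubes. Let $M(p,q)=\langle u(p),v(q)\rangle$ for step functions $u,v$ with values in $\mathbb R^\ell$. Then $B$ can be partitioned into at most $C_1\rho^{\ell-1}$ sets $B_\sigma$, with associated sets $A_\sigma\subseteq A$, all unions of grid cubes, such that:*

1. *On each $(A\setminus A_\sigma)\times B_\sigma$ there is a sum $F$ of $\ell$ nonnegative products with $F\le M^2\le\ell F$.*
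2. *The remainder satisfies $\sum_\sigma\iint_{A_\sigma\times B_\sigma}M^2\le C_1\rho^{-3}\iint_{A\times B}M^2$.*

We apply Proposition 4 repeatedly to the remainder. By (5) and the Cauchy–Schwarz inequality, the relevant quantity is the number of pieces times their total mass. Each round multiplies it by about $\rho^{\ell-1}\rho^{-3}=\rho^{\ell-4}$. This explains the number four in the next theorem, which also allows blocks of different orders.

**Theorem 1.** *Fix $n\ge5$ and $\eta>0$. For sufficiently small $\varepsilon$, every $\varepsilon$-approximation of $\mathcal S^n_+$ with blocks $\mathcal S^{\ell_1}_+,\dots,\mathcal S^{\ell_r}_+$ satisfies*

$$
\sum_{i=1}^r\varepsilon^{(n-\max\{\ell_i,4\})/2}\ \ge\ \varepsilon^{\eta}. \tag{6}
$$

*Consequently, $N_\ell(n,\varepsilon)=\varepsilon^{-(n-\ell)/2+o(1)}$ for all $4\le\ell<n$.*

For $\ell\ge4$, random cuts of order $\ell$ are therefore optimal up to a factor $\varepsilon^{-o(1)}$ among all formulations with blocks of that order. For $\ell\le3$, Theorem 1 and Proposition 3 only place the exponent between $(n-4)/2$ and $(n-\ell)/2$.

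The theorem concerns replacements that are valid for every matrix, and a structured constraint can be easier. For instance, when all candidate kernels are positive semidefinite, the matrix inequality of Bertsimas et al. (2025) is a matrix-fractional constraint. Such constraints have an exact second order cone formulation (Nesterov and Nemirovskii, 1994; Lobo et al., 1998).

## 5 General Convex Blocks

We now measure a block only by its barrier parameter, which controls the iteration bound of interior point methods. The proofs are deferred to Appendix C.

### 5.1 Consequences of a Small Barrier Parameter

Lorentz cones of every dimension have barriers with parameter $2$. Real and complex semidefinite cones of order $\ell$ have barriers with parameter $\ell$. So do all hyperbolicity cones of degree $\ell$ (Güler, 1997) and all cones of dimension $\ell$ (Hildebrand, 2014). The last class includes the exponential and power cones when $\ell=3$.

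We need two properties of such cones. The first adapts the classical argument for lower bounds on barrier parameters (Nesterov and Nemirovskii, 1994, Section 2.3).

**Proposition 5.** *Let $\vartheta<\ell+1$. There is $\omega=\omega(\ell,\vartheta)\in(0,1)$ such that every cone $\mathcal K$ with a $\vartheta$-self-concordant barrier has the following properties.*

1. *There are no $a_1,\dots,a_{\ell+1}\in\mathcal K$ and $b_1,\dots,b_{\ell+1}\in\mathcal K^*$ with*
$$
\langle a_i,b_i\rangle\ge1,\qquad \langle a_i,b_j\rangle\le\omega\ \ (i<j),\qquad \langle a_i,b_j\rangle\le4\ \ (i>j).
$$
2. *Let $F(p,q)=\langle a(p),b(q)\rangle$ be nonzero, with step functions $a:\Omega\to\mathcal K$ and $b:\Omega\to\mathcal K^*$. Then $F(p,q)\le h(p)h'(q)$ for nonnegative step functions with $\int h\le\vartheta$ and $\int h'\le2\iint F$.*

### 5.2 A Lower Bound for Every Library of Cones

Proposition 4 is not available here, since the blocks may have any dimension. Instead, we group together columns that nearly vanish on a common sampled row. Each round of grouping adds one row and one column to a triangular pattern. After $\ell-2$ rounds, Proposition 5 forces an approximate triangle inequality on each group. Clustering then produces rectangles to which (4) applies.

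**Theorem 2.** *Fix integers $2\le\ell<n$ and real numbers $1\le\vartheta<\ell+1$ and $\eta>0$. For all $\varepsilon$ below a threshold that depends only on these parameters, the following holds. If every block of an $\varepsilon$-approximation of $\mathcal S^n_+$ has a $\vartheta$-self-concordant barrier, then the number of blocks is at least $\varepsilon^{-\gamma+\eta}$, where*

$$
\gamma=\max\Big\{\frac{n-\ell}{2\ell},\ \frac{n-3\ell+2}{2}\Big\}.
$$

Taking $\ell=n-1$ gives a polynomial lower bound for every fixed $\vartheta<n$. At $\vartheta=n$, the single block $\mathcal S^n_+$ is exact, so the threshold is sharp. For fixed $\vartheta$, Theorem 2 and Proposition 3 show that the best exponent over all libraries of cones is $n/2-O(\vartheta)$.

## 6 Conclusion

We have determined the exponent in the number of semidefinite blocks of order $\ell\ge4$ needed to approximate $\mathcal S^n_+$. We have also shown that a polynomial number of blocks remains necessary for all cones with barrier parameter at most a fixed $\vartheta<n$.

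Two questions remain. For general cones, our exponents are far apart when $\ell$ is comparable to $n$, and we do not know whether $(n-\ell)/2-O(1)$ is always a lower bound. We have also not tracked how small $\varepsilon$ must be in terms of $n$. It would be useful to know whether accuracy inverse polynomial in $n$ already forces the rate of Theorem 1.

## Appendix A. Deferred Proofs from Section 3

**Proof of Proposition 1.** Let $L=(L_1,\dots,L_r)$. Let $\prod_i\mathcal F_i$ be the smallest face of $\prod_i\mathcal K_i$ that contains $L(X,w)$ for all feasible $(X,w)$. Replace each $\mathcal K_i$ by $\mathcal F_i$, and add the equations $L_i(X,w)\in\operatorname{span}\mathcal F_i$. The feasible set is unchanged, and Slater's condition now holds.

For centers $p=(x,s)$ and $q=(\theta,c)$ of grid cubes, put $\tilde p=(1,x,s)$ and $\tilde q=(-c,-\theta,1)$. Then $\langle\tilde p,\tilde q\rangle=d(p,q)$. By (2), the function $\tilde q^{\top}X\tilde q+\varepsilon|\tilde q|^2\operatorname{tr}X$ is nonnegative on the feasible set. By conic duality it equals

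$$
b_0(q)+\sum_{i=1}^r\langle L_i(X,w),b_i(q)\rangle
$$

there, where $b_0(q)\ge0$ and $b_i(q)$ is a linear functional on $\operatorname{span}\mathcal F_i$ that is nonnegative on $\mathcal F_i$. Choose a feasible pair $(\tilde p\tilde p^{\top},w_p)$, and put $a_i(p)=L_i(\tilde p\tilde p^{\top},w_p)$ and $a_0(p)=1$. Then

$$
\sum_{i=0}^r\langle a_i(p),b_i(q)\rangle=d(p,q)^2+\varepsilon|\tilde p|^2|\tilde q|^2 .
$$

Since $\mathcal K_i\cap\operatorname{span}\mathcal F_i=\mathcal F_i$, the restrictions of elements of $\mathcal K_i^*$ are dense in the dual cone of $\mathcal F_i$. There are finitely many centers, so we may take $b_i(q)\in\mathcal K_i^*$ while changing each sum by at most $\delta^2$.

Extend all these functions to be constant on grid cubes. Moving $p$ and $q$ to their centers changes $d$ by $O(\delta)$. Adding a sufficiently large constant multiple of $\delta^2$ to $b_0$ gives both stated bounds. ∎

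The proof of Proposition 2 uses a lemma in one variable. For an interval $W$, let

$$
E_W(g)=\min_{\deg\pi<m}\int_W|g-\pi|^2 ,
$$

where $\pi$ ranges over polynomials, and let $\bar g_W$ be the average of $g$ on $W$. We say that $g\ge0$ is *spread on $W$* if $g\ge\kappa\bar g_W$ on $W$ outside a set of measure at most $|W|/100$. The constant $\kappa=\kappa(m)\in(0,1)$ is chosen in the proof below. We use the convention $\hat g(\tau)=\int g(h)e^{-2\pi i\tau h}\,dh$.

**Lemma 1.** *Let $g\in L^2(\mathbb R)$ be nonnegative.*

1. *If $g$ is not spread on $W$, then $|W|\,\bar g_W^2\lesssim E_W(g)$.*
2. *If the intervals $W_i$ have length $w$ and bounded overlap, then $\sum_iE_{W_i}(g)\lesssim w^m\int|\tau|^m|\hat g(\tau)|^2d\tau$.*

**Proof.** For part 1, rescale so that $W=[0,1]$ and $\bar g_W=1$. By the Remez inequality, we can choose $\kappa$ so that every polynomial of degree below $m$ with $\|\pi\|_{L^1(W)}\ge1/2$ satisfies $|\pi|\ge2\kappa$ outside a set of measure $1/200$. Suppose that $\|g-\pi\|_{L^2(W)}\le\kappa/20$. Then $\|\pi\|_{L^1(W)}\ge1/2$, and $|g-\pi|\le\kappa$ outside a set of measure $1/400$. Since $g\ge0$, it follows that $g$ is spread.

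For part 2, write $g=g_0+g_1$, where $g_0$ carries the frequencies $|\tau|\le1/w$. Taylor's formula gives

$$
E_{W_i}(g)\lesssim w^{2m}\int_{W_i}|g_0^{(m)}|^2+\int_{W_i}|g_1|^2 .
$$

Sum over $i$, apply Plancherel's theorem, and use $\min\{|w\tau|^{2m},1\}\le|w\tau|^m$. ∎

**Proof of Proposition 2.**

*Step 1: Profiles.* For dyadic cubes $P,Q\subseteq[0,1)^m$, define

$$
g_{P,\theta}(h)=\frac1{|P|}\int_P\mathbf 1_A(x,h+\langle x,\theta\rangle)\,dx,\qquad
g^*_{Q,x}(h)=\frac1{|Q|}\int_Q\mathbf 1_B(\theta,h-\langle x,\theta\rangle)\,d\theta .
$$

Let $f(x,\tau)$ be the Fourier transform of $\mathbf 1_A$ in its last variable. Then $\hat g_{P,\theta}(\tau)=|P|^{-1}\int_Pf(x,\tau)e^{2\pi i\tau\langle x,\theta\rangle}dx$. Plancherel's theorem, applied first in $\theta$ and then in $\tau$, gives

$$
\int_{\mathbb R^m}\int_{\mathbb R}|\tau|^m|\hat g_{P,\theta}(\tau)|^2\,d\tau\,d\theta=\frac{|A\cap(P\times\mathbb R)|}{|P|^2}. \tag{7}
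$$

The corresponding identity holds for $g^*$ and $B$.

A point $(x,s)$ with $x\in P$ is *regular for $(P,Q)$* if $P$ has side greater than $2^{-J}$ and, for some $\theta'\in Q$, the function $g_{P,\theta'}$ is spread on the interval of radius $10t$ about $s-\langle x,\theta'\rangle$.

Likewise, a hyperplane $(\theta,c)$ with $\theta\in Q$ is *regular for $(P,Q)$* if $Q$ has side greater than $2^{-J}$ and, for some $x'\in P$, the function $g^*_{Q,x'}$ is spread on the interval of radius $10t$ about $c+\langle x',\theta\rangle$.

An irregular point stays irregular when $Q$ shrinks. An irregular hyperplane stays irregular when $P$ shrinks.

*Step 2: Choosing a scale for each pair.* Fix $p=(x,s)$ and $q=(\theta,c)$. Let $P_j\ni x$ and $Q_k\ni\theta$ be the dyadic cubes of sides $2^{-j}$ and $2^{-k}$. We claim that for some $j,k\ge0$ with $j+k\in\{J,J+1\}$, the point and the hyperplane are both regular or both irregular for $(P_j,Q_k)$.

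Let $j\le J$ be the least index for which $p$ is irregular for $(P_j,Q_{J-j})$. It exists because $j=J$ qualifies. Then $p$ is also irregular for $(P_j,Q_{J-j+1})$. If $j=0$, then $q$ is irregular for this pair by definition.

If $j\ge1$, then $p$ is regular for $(P_{j-1},Q_{J-j+1})$. If $q$ is also regular for that pair, we are done. Otherwise $q$ is irregular for $(P_j,Q_{J-j+1})$, as is $p$. This proves the claim.

There are $O(J)$ choices of $(j,k)$. We fix one and bound the contribution of each of the two cases.

*Step 3: Cells.* Let $P,Q$ have sides $2^{-j},2^{-k}$ and lower corners $x_P,\theta_Q$. For $\theta'\in Q$ and $x'\in P$, define the heights

$$
H_{\theta'}(p)=s-\langle x,\theta'\rangle+\langle x_P,\theta'-\theta_Q\rangle,\qquad
H^*_{x'}(q)=c+\langle x',\theta-\theta_Q\rangle .
$$

Write $H=H_{\theta_Q}$ and $H^*=H^*_{x_P}$. For $x\in P$ and $\theta\in Q$, we have

$$
d(p,q)=H(p)-H^*(q)-\langle x-x_P,\theta-\theta_Q\rangle .
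$$

The last term has size at most $m2^{-J}=\delta/6$. The same bound holds for $|H_{\theta'}(p)-H(p)|$ and $|H^*_{x'}(q)-H^*(q)|$. Hence

$$
|d(p,q)-H_{\theta'}(p)+H^*_{x'}(q)|\le\delta/2. \tag{8}
$$

For $i\in\mathbb Z$, the *cell* $(P,Q,i)$ consists of the points with $x\in P$ and $|H(p)-it|\le2t$, together with the hyperplanes with $\theta\in Q$ and $|H^*(q)-it|\le2t$. Every pair with $|d|\le t$ lies in a cell. Let $\alpha t|P|$ and $\beta t|Q|$ be the measures of the parts of $A$ and $B$ in the cell, so that $\alpha,\beta\le4$. The cell contributes at most $t|P||Q|\alpha\beta$ to $\mu_t(A\times B)$.

Let $G_{\theta'}$ be the density of $H_{\theta'}$ under the measure $|P|^{-1}\mathbf 1_A\,dp$ on $P\times\mathbb R$. It is a translate of $g_{P,\theta'}$. Put

$$
I=[it-3t,\ it+3t],\qquad I^+=[it-13t,\ it+13t].
$$

For a point in the cell, the interval $W$ in the definition of regularity, translated in the same way, satisfies $I\subseteq W\subseteq I^+$. Also $\int_IG_{\theta'}\ge\alpha t$, so $G_{\theta'}$ has average at least $\alpha/20$ on $W$. The same statements hold for the density $G^*_{x'}$ of $H^*_{x'}$, with $\beta$ in place of $\alpha$.

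*Step 4: Regular pairs.* Suppose that a cell contains a regular point and a regular hyperplane, with witnesses $\theta'$ and $x'$. Then $G_{\theta'}\ge\kappa\alpha/20$ and $G^*_{x'}\ge\kappa\beta/20$ on $I$, each outside a set of measure at most $t/5$. For each shift $y$ with $|y|\le\delta/2$, the set of $h\in I$ with $h+y\in I$ at which the first bound holds at $h$ and the second at $h+y$ has measure at least $5t$. Thus

$$
\iint_{h,h'\in I,\ |h-h'|\le\delta/2}G_{\theta'}(h)\,G^*_{x'}(h')\,dh\,dh'\ \gtrsim\ \alpha\beta t\delta .
$$

By (8), this gives a subset of $A\times B$ of measure $\gtrsim\delta t|P||Q|\alpha\beta$ on which $|d|\le\delta$. Its pairs satisfy $x\in P$, $\theta\in Q$ and $|H(p)-it|\le4t$, so each pair arises from $O(1)$ cells. The cells of this kind therefore contribute $O(\mu_\delta(A\times B))$ in total.

*Step 5: Irregular pairs.* We claim that the sum over cells containing an irregular point satisfies

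$$
\sum t|P||Q|\alpha^2\ \lesssim\ (2^jt)^m|A|. \tag{9}
$$

If $j\ge J$, this follows from $\alpha\le4$, $\sum t|P||Q|\alpha\lesssim|A|$ and $2^jt\ge1$.

If $j<J$, part 1 of Lemma 1 gives $t\alpha^2\lesssim E_{I^+}(G_{\theta'})$ for every $\theta'\in Q$. Sum over $i$ using part 2, integrate over $\theta'\in Q$, and sum over $Q$. By (7), for each $P$,

$$
\sum_{Q,i}t|Q|\alpha^2\lesssim t^m|P|^{-2}\,|A\cap(P\times\mathbb R)| .
$$

Multiplying by $|P|=2^{-jm}$ and summing over $P$ proves (9).

In the same way, $\sum t|P||Q|\beta^2\lesssim(2^kt)^m|B|$ over cells containing an irregular hyperplane. By the Cauchy–Schwarz inequality, the cells containing both contribute at most a constant times

$$
(2^{j+k}t^2)^{m/2}\sqrt{|A||B|}\ \lesssim\ K^m\delta^{m/2}\sqrt{|A||B|}.
$$

Summing over $(j,k)$ proves (4).

*Step 6: Products.* Let $A_i=\{2^i\le a<2^{i+1}\}$ and $B_j=\{2^j\le b<2^{j+1}\}$. Only rectangles $A_i\times B_j$ with $2^{i+j}\lesssim t^2$ meet $\{|d|\le t\}$. Apply (4) to each of them with weight $2^{i+j}$. The first terms sum to $O(J\mu_\delta(F))$. For each integer $\sigma$, the Cauchy–Schwarz inequality gives

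$$
\sum_{i+j=\sigma}2^\sigma\sqrt{|A_i||B_j|}\ \le\ 2^{\sigma/2}\Big(\int a\int b\Big)^{1/2}.
$$

Summing over $2^\sigma\lesssim t^2$ proves (5). ∎

## Appendix B. Deferred Proofs from Section 4

**Proof of Proposition 3.** Every positive semidefinite matrix satisfies the constraints. Conversely, suppose that $X$ satisfies them and has least eigenvalue $-\lambda<0$, with unit eigenvector $y$. One of the subspaces contains a unit vector $y'$ with $|y-y'|^2\le\varepsilon/(1+n\varepsilon)$. The matrix $X+\lambda I_n$ is positive semidefinite and annihilates $y$, so

$$
\lambda\le y'^{\top}(X+\lambda I_n)y'=(y'-y)^{\top}(X+\lambda I_n)(y'-y)\le\frac{\varepsilon\,(\operatorname{tr}X+n\lambda)}{1+n\varepsilon}.
$$

This rearranges to $\lambda\le\varepsilon\operatorname{tr}X$. The sphere has dimension $n-\ell$, so it has a net of the stated size. ∎

For Proposition 4, say that a hyperplane *crosses* a simplex if the simplex has vertices strictly on both sides of it. We use the weighted cutting lemma in the following form.

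**Cutting lemma** (Chazelle and Friedman, 1990; Matoušek, 1991). *Given finitely many hyperplanes in $\mathbb R^D$ with nonnegative weights, and $\rho\ge1$, the cube $[-1,1]^D$ is a union of $O_D(\rho^D)$ closed simplices, each crossed by at most a $1/\rho$ fraction of the total weight.*

The usual statement subdivides all of $\mathbb R^D$. Intersecting each cell with the cube and triangulating gives this version.

**Proof of Proposition 4.** Let $\Gamma=\int_Auu^{\top}$. Replace $u$ by $(\Gamma^{\dagger})^{1/2}u$ and $v$ by $\Gamma^{1/2}v$. Every value of $u$ on $A$ lies in the range of $\Gamma$, so $M$ is unchanged. We now have

$$
\int_A|u(p)|^2dp\le\ell,\qquad \int_AM(p,q)^2dp=|v(q)|^2 .
$$

Consider a facet of $[-1,1]^\ell$. Each row $p$ defines the hyperplane $\langle u(p),\cdot\rangle=0$ in the affine hull of the facet, which we weight by $|u(p)|^2dp$. We omit rows for which this function is constant on the facet. Add the coordinate hyperplanes at multiples of $1/\rho$ in $[-1,1]$, each with weight $1/\rho$. The total weight is $O(1)$.

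Apply the cutting lemma on every facet. This gives $O(\rho^{\ell-1})$ simplices $\sigma$. Each is crossed by $O(1)$ of the coordinate hyperplanes, so it has diameter $O(1/\rho)$. The set $A_\sigma$ of rows that cross $\sigma$ satisfies $\int_{A_\sigma}|u|^2\lesssim1/\rho$. Assign each column $q$ to one simplex whose cone contains $v(q)$. This defines the sets $B_\sigma$.

For $q\in B_\sigma$, write $v(q)=\sum_{k=1}^\ell\lambda_k(q)z_k$, where the $z_k$ are the vertices of $\sigma$ and $\lambda_k(q)\ge0$. If $p\notin A_\sigma$, the numbers $\langle u(p),z_k\rangle$ are all nonnegative or all nonpositive. Part 1 therefore holds with

$$
F(p,q)=\sum_{k=1}^\ell\langle u(p),z_k\rangle^2\lambda_k(q)^2 .
$$

If $p\in A_\sigma$, then $\langle u(p),\cdot\rangle$ vanishes somewhere on $\sigma$, so $|M(p,q)|\lesssim|u(p)||v(q)|/\rho$. Hence

$$
\int_{A_\sigma}M(p,q)^2dp\ \lesssim\ \rho^{-3}|v(q)|^2=\rho^{-3}\int_AM(p,q)^2dp .
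$$

Integrating over $q$ proves part 2. ∎

**Proof of Theorem 1.** We have $r\ge1$, since no affine set satisfies (2). If some $\ell_i\ge n$, then (6) is immediate. Otherwise apply Proposition 1. Pad the resulting matrices with zeros so that $\ell_i\ge4$ for all $i$, with $\ell_0=4$. Writing $a_i(p)$ and $b_i(q)$ as sums of positive semidefinite rank-one matrices expresses $F_i$ as a sum of $\ell_i^2$ functions $\langle u(p),v(q)\rangle^2$ with $u,v\in\mathbb R^{\ell_i}$.

Fix an integer $\rho\ge2$ with $C_1\le\rho^\eta$, and let $T=\lceil\log(1/\delta)/\log\rho\rceil$. Then $\rho^T\asymp1/\delta$ and $C_1^T\lesssim K$. Apply Proposition 4 to each of these functions on $\Omega\times\Omega$. Apply it again on each remaining rectangle $A_\sigma\times B_\sigma$, and continue for $T$ rounds.

For each function, the rectangles on which part 1 is used are disjoint. We therefore obtain nonnegative products $f_\nu$, extended by zero, and a remainder $S'\ge0$ with

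$$
\sum_\nu f_\nu\le S\le n\sum_\nu f_\nu+S',\qquad \iint S'\lesssim(C_1\rho^{-3})^T\lesssim K\delta^3 .
$$

In particular, $\mu_t(S')\lesssim\delta^2$.

Round $k$ creates $O\big(\sum_i(C_1\rho^{\ell_i-1})^k\big)$ products, whose integrals sum to $O\big((C_1\rho^{-3})^{k-1}\big)$. Apply the Cauchy–Schwarz inequality within each round. Since $\ell_i\ge4$,

$$
\sum_\nu\Big(\iint f_\nu\Big)^{1/2}
\lesssim\sum_{k=1}^TC_1^k\Big(\sum_{i=0}^r\rho^{k(\ell_i-4)}\Big)^{1/2}
\lesssim JK\Big(\sum_{i=0}^r\delta^{4-\ell_i}\Big)^{1/2}.
$$

Each $f_\nu$ is at most $S$, so (5) applies to it. Summing and using (3), we obtain

$$
t^2\ \lesssim\ \mu_t(S)\ \lesssim\ J\delta^2+J^2K^{m+1}\delta^{m/2}\,t\,\Big(\sum_{i=0}^r\delta^{4-\ell_i}\Big)^{1/2}.
$$

The first term on the right is $o(t^2)$ and can be absorbed. Dividing by $t^2=K\delta t$ and using $m=n-2$ gives

$$
\sum_{i=0}^r\delta^{\,n-\ell_i}\ \gtrsim\ J^{-4}K^{-2m}\ \ge\ \delta^{O(\eta)}.
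$$

The term $i=0$ is no larger than any other term, so removing it costs at most a factor of two. Since $\delta\asymp\sqrt\varepsilon$ and $\eta$ is arbitrary, (6) follows. Together with Proposition 3, it gives the formula for $N_\ell(n,\varepsilon)$. ∎

## Appendix C. Deferred Proofs from Section 5

**Proof of Proposition 5.** Let $\Phi$ be the barrier, let $z$ be an interior point of $\mathcal K$, and put $\xi=-\nabla\Phi(z)$. Let $\|\cdot\|_z$ be the norm defined by the Hessian of $\Phi$ at $z$. We use three standard facts (Nesterov and Nemirovskii, 1994, Sections 2.1 and 2.3):

- If $\|y\|_z\le1$, then $z+y\in\mathcal K$.
- If $y\in\mathcal K$, then $\langle\xi,z-y\rangle\le\vartheta$.
- If $a$ is a recession direction of $\mathcal K$, then $\|a\|_z\le\langle\xi,a\rangle$.

They imply that $\xi\in\mathcal K^*$, that $\langle\xi,z\rangle\le\vartheta$, and that $\langle\xi,a\rangle z-a\in\mathcal K$ for every $a\in\mathcal K$. Hence

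$$
\langle a,b\rangle\le\langle\xi,a\rangle\langle z,b\rangle\qquad\text{for all }a\in\mathcal K,\ b\in\mathcal K^*. \tag{10}
$$

For part 1, choose $\tau\in(0,1)$ with $(\ell+1)/(1+6\ell\tau)>\vartheta$, and set $\omega=\tau^{\ell+1}$. Suppose that the pattern exists. Let $z=\sum_i\tau^ia_i+z_0$, where $z_0$ is a sufficiently small interior point. For each $j$,

$$
\langle z,b_j\rangle\le(1+6\ell\tau)\,\tau^j\langle a_j,b_j\rangle .
$$

By (10), $\langle\xi,\tau^ja_j\rangle\ge1/(1+6\ell\tau)$. Summing over $j$ gives $\langle\xi,z\rangle>\vartheta$, a contradiction.

For part 2, take $z=\int a(p)\,dp+z_0$ with $z_0$ a sufficiently small interior point. Set $h(p)=\langle\xi,a(p)\rangle$ and $h'(q)=\langle z,b(q)\rangle$, and apply (10). ∎

**Proof of Theorem 2.** We may assume that $r\le\delta^{-n}$, since otherwise the conclusion holds. All sets of rows and columns below are unions of grid cubes.

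*Step 1: One block and one level.* By (3) and averaging, some index $i\in\{0,\dots,r\}$ satisfies

$$
\mu_t(F_i)\ \gtrsim\ \frac{t^2}{r}+K^2\mu_\delta(F_i)+t^2\iint F_i .
$$

On $\{|d|\le t\}$ we have $F_i\lesssim t^2$. Values below a small constant times $t^2/r$ contribute at most half of $\mu_t(F_i)$. Thus one of $O(J)$ dyadic values $\lambda$, with $t^2/r\lesssim\lambda\lesssim t^2$, satisfies

$$
\lambda\,\mu_t(\{F_i\ge\lambda\})\gtrsim\mu_t(F_i)/J .
$$

Put $\mathcal K=\mathcal K_i$ and $F=F_i/\lambda$, and write $F(p,q)=\langle a(p),b(q)\rangle$. Let $\mathcal G=\{F\ge1\}$ and $\mu=\mu_t(\mathcal G)$. Then

$$
\frac1{rJ}\lesssim\mu\lesssim1,\qquad \mu_\delta(F)\lesssim\frac{J\mu}{K^2},\qquad \iint F\lesssim\frac{J\mu}{\delta^2},\qquad F\le\delta^{-O(1)}. \tag{11}
$$

It suffices to bound $\mu$ from above. Set

$$
V=\min\{1,\ J\mu/\delta^2\},\qquad \zeta=\frac{\delta\mu}{KV}<1 .
$$

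Take $h,h'$ from part 2 of Proposition 5. They are step functions with integrals at most $\delta^{-O(1)}$, so both are bounded by $\delta^{-O(1)}$. On $\mathcal G$ we have $hh'\ge1$. Hence $\mathcal G$ is covered by $O(J)$ of the disjoint rectangles

$$
\{2^k\le h<2^{k+1}\}\times\{h'\ge2^{-k-1}\},\qquad k\in\mathbb Z .
$$

On these rectangles $hh'\ge1/2$, so their total volume is $O(V)$.

*Step 2: Building a triangular pattern.* We say that $A\times B$ has *depth $j$* if there are rows $p_1,\dots,p_j$ and vectors $\beta_1,\dots,\beta_j\in\mathcal K^*$ such that, for every $i\in[j]$:

- $\langle a(p_i),\beta_i\rangle\ge1$, and $\langle a(p_k),\beta_i\rangle\le1/K$ for $k<i$.
- $\langle a(p),\beta_i\rangle\le2$ for $p\in A$, and for $p=p_k$ with $k>i$.
- $F(p_i,q)\le1/K$ for $q\in B$.

The rectangles from Step 1 have depth zero, and subrectangles inherit depth.

To *split the rows* of $A\times B$, first discard those with $\max_{q\in B}F(p,q)<1$. This loses no pair of $\mathcal G$. Then divide the rest into $O(J)$ sets $A'$, on each of which

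$$
N\le\max_{q\in B}F(p,q)<2N \tag{12}
$$

for some $N\ge1$.

Suppose that $A\times B$ has depth $j<\ell-2$. Split its rows and fix one part $A'$. Let $B_0$ consist of the columns $q\in B$ for which $\{p\in A':F(p,q)\le1/K\}$ has measure less than $\zeta|A'|$. We set aside the rectangle $R=A'\times B_0$. Separating the pairs with $F\le1/K$ from the others gives

$$
\mu_\delta(R)\ \le\ \zeta|R|/\delta+K\mu_\delta(F\mathbf 1_R). \tag{13}
$$

Now sample $O(J/\zeta)$ rows uniformly from $A'$. There are $\delta^{-O(1)}$ grid cubes, so a union bound shows that for some outcome, every $q\in B\setminus B_0$ has a sampled row $p$ with $F(p,q)\le1/K$. Assign each such column to one such row.

For a sampled row $p_{j+1}$, the product of $A'$ with its assigned columns has depth $j+1$. To see this, let $q^*\in B$ maximize $F(p_{j+1},\cdot)$ and take $\beta_{j+1}=b(q^*)/N$. The three conditions follow from (12), the assignment, and the conditions at depth $j$.

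Repeat until every rectangle that has not been set aside has depth $\ell-2$.

*Step 3: An approximate triangle inequality.* Let $A\times B$ have depth $\ell-2$. Split its rows and fix a part $A'$ satisfying (12). Discard the columns with $\max_{p\in A'}F(p,q)<1$. Divide the rest into $O(J)$ sets $B'$ on which $N'\le\max_{p\in A'}F(p,q)<2N'$ for some $N'\ge1$.

We claim that for $p,p'\in A'$, $q,q'\in B'$ and $\sigma\ge1/K$,

$$
F(p,q'),\ F(p',q'),\ F(p',q)\le\sigma\quad\Longrightarrow\quad F(p,q)\le\sigma/\omega. \tag{14}
$$

Suppose instead that $f=F(p,q)>\sigma/\omega$. Let $q^*\in B$ maximize $F(p',\cdot)$, and let $p^*\in A'$ maximize $F(\cdot,q')$. Consider the two lists

$$
\begin{aligned}
&a(p_1),\ \dots,\ a(p_{\ell-2}),&&a(p'),&&a(p),&&(f/N')\,a(p^*),\\
&\beta_1,\ \dots,\ \beta_{\ell-2},&&b(q^*)/N,&&b(q)/f,&&b(q')/f .
\end{aligned}
$$

Their matrix of inner products has diagonal entries at least $1$. The entries above the diagonal are at most $\max\{1/K,\sigma/f\}\le\omega$. Since $f/N'<2$, the entries below the diagonal are at most $4$. This contradicts part 1 of Proposition 5 and proves (14).

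*Step 4: Clustering.* Form the bipartite graph on the grid cubes of $A'$ and $B'$ whose edges are the pairs with $F\le1/K$. By (14) and induction, a row and a column joined by a walk of length $3^k$ satisfy $F\le\omega^{-k}/K$. Shorter walks of odd length can be padded by backtracking. Hence every pair in $\mathcal G\cap(A'\times B')$ has graph distance at least $K^{c_0}$, for a constant $c_0>0$.

Give the vertices independent exponential random variables $Z_v$ of mean one. The *center* of a vertex $y$ is the vertex $v$ that maximizes $Z_v-\operatorname{dist}(v,y)$. Call $y$ *padded* if this maximum exceeds all the other values by more than $2$. All neighbors of a padded vertex share its center. Since $\Pr(Z_v>z+2)\ge e^{-2}\Pr(Z_v>z)$ for every real $z$, each vertex is padded with probability at least $e^{-2}$.

With probability at least $0.99$, all the $Z_v$ are $O(J)$. In that event every vertex is within distance $O(J)$ of its center, so the two members of any pair in $\mathcal G$ have different centers.

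Color the centers red or blue, independently and uniformly. Let $R$ be the product of the padded rows having a red center with the columns having a blue center. Then $R$ contains no edge. It contains each pair of $\mathcal G\cap(A'\times B')$ with probability at least $(e^{-2}-0.01)/4$. We can therefore fix an outcome with

$$
\mu_t(R)\ \gtrsim\ \mu_t\big(\mathcal G\cap(A'\times B')\big).
$$

Since $F>1/K$ on $R$, this rectangle also satisfies (13).

*Step 5: Summation.* Let $R_1,\dots,R_L$ be the rectangles set aside in Step 2 together with those chosen in Step 4. They are disjoint and lie inside the rectangles of Step 1. By construction,

$$
L\lesssim J^{O(1)}\zeta^{-(\ell-2)},\qquad \sum_k|R_k|\lesssim V,\qquad \mu\lesssim\sum_k\mu_t(R_k).
$$

By (11) and (13),

$$
\sum_k\mu_\delta(R_k)\ \lesssim\ \zeta V/\delta+K\mu_\delta(F)\ \lesssim\ J\mu/K .
$$

Apply (4) to every $R_k$ and use the Cauchy–Schwarz inequality. This gives

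$$
\mu\ \lesssim\ J^2\mu/K+JK^m\delta^{m/2}\sqrt{LV}.
$$

The first term on the right is $o(\mu)$ and can be absorbed. Squaring and substituting the value of $\zeta$, we obtain

$$
\mu^\ell\ \lesssim\ \delta^{\,n-\ell-O(\eta)}\,V^{\ell-1}.
$$

The bound $V\le1$ gives $\mu\lesssim\delta^{(n-\ell)/\ell-O(\eta)}$. The bound $V\le J\mu/\delta^2$ gives $\mu\lesssim\delta^{\,n-3\ell+2-O(\eta)}$. By (11), $r\gtrsim1/(J\mu)$. Since $\delta\asymp\sqrt\varepsilon$ and $\eta$ is arbitrary, the theorem follows. ∎
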